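# Recovering the homotopy type of the nondominated set from an enclosure in subanalytic multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Branch-and-bound methods for global multiobjective optimization return a thin enclosure of the nondominated set and finitely many attainable points. We ask whether this output determines the components and holes of the nondominated set. The enclosure does not display them, since every enclosure built from local upper bounds is contractible. For a quadratic problem with three objectives, no closed superset of the nondominated set even separates its components. Nevertheless, if the image set is subanalytic, and in particular if the problem data are analytic, a trimming rule turns every such enclosure of sufficiently small width into a compact set that is homotopy equivalent to the nondominated set. The rule needs no further function evaluations, and we assume neither convexity, nor genericity, nor closedness of the nondominated set. The required width depends on the problem. For $C^\infty$ data we show that no deterministic method based on point evaluations can decide connectedness, even in the limit.

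**Keywords** Multiobjective optimization · Global optimization · Enclosure · Homotopy type · Subanalytic set

## 1 Introduction

This paper is concerned with the shape of the solution of multiobjective problems

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ x\in X. \tag{MOP}$$

Here $X\subseteq\mathbb R^n$ is a compact box, $f$ and $g$ are continuous, and $f$ has $m\ge2$ entries. We assume that the feasible set $M$ is nonempty, and we write $Y=f(M)$ for its image and $Y_N$ for the set of nondominated points of $Y$. The components of $Y_N$ tell a decision maker which optimal outcomes can be reached from each other by gradual trade-offs. With three or more objectives, the components may also have holes.

For convex problems the topology of $Y_N$ is well studied. The set is connected [21], and for strongly convex problems it is a simplex under a rank condition [16]. For generic smooth problems, piecewise linear approximations are constructed in [20], and [15] applies persistent homology to samples of the efficient set.

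For general nonconvex problems, the branch-and-bound framework of Eichfelder, Kirst, Meng and Stein [10] computes an enclosure of $Y_N$ whose width is below a given tolerance. Its authors remark that suitable bounding sets might let an enclosure reflect the topology of $Y_N$ [10, Sect. 3]. They also observe that their enclosures can be connected when $Y_N$ is not. As a possible repair they mention an intersection with interval enclosures over small boxes, but they consider the construction of such boxes undesirable [10, Sect. 10]. Later work treats limit sets and post-processing of the output [11], interiors and widths of enclosures [9], and quality measures [24]. We are not aware of an answer to the following question.

*Does the output of such a method, without further access to the problem, determine the topology of $Y_N$ once the tolerance is small?*

The reconstruction theorems of computational topology [4,5,22] do not settle this. They recover compact sets from Hausdorff approximations. However, $Y_N$ need not be closed, its closure may have a different homotopy type, and the computed points may accumulate at weakly nondominated points far from $Y_N$. Compact replacements of nonclosed semialgebraic sets are constructed in [12], but from a defining formula of the set.

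We give an affirmative answer for every problem with a subanalytic image set. The main step is a structural result (Theorem 4.4). For these problems, the nondominated points whose trade-offs obey a power law of sufficiently high order form a compact set with the homotopy type of $Y_N$. This set can be located from approximate data, which leads to a subset of the enclosure with the correct homotopy type (Theorem 6.4). The result is asymptotic, in that we do not give an explicit threshold for the tolerance. Analyticity cannot be replaced by smoothness (Theorem 7.1).

We proceed as follows. Section 2 collects the tools, and Sect. 3 shows why enclosures and other closed supersets fail. Section 4 proves the structural result. Section 5 states the trimming rule, whose correctness is proved in Sect. 6. Section 7 treats smooth problems, and Sect. 8 contains final remarks.

## 2 Preliminaries

Vector inequalities are meant componentwise, $e$ is the all ones vector, and $\|\cdot\|$ is the Euclidean norm. We put $\rho(v)=\max_j v_j$ and $t_+=\max\{t,0\}$. A point $y\in Y$ is nondominated if no $z\in Y\setminus\{y\}$ satisfies $z\le y$. It is weakly nondominated if no $z\in Y$ satisfies $z<y$. The weakly nondominated points form a compact set, and $Y\subseteq Y_N+\mathbb R^m_+$ holds by [23, Theorem 3.2.9].

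### 2.1 Enclosures and local upper bounds

For nonempty compact sets $LB,UB\subseteq\mathbb R^m$, the set
$$E(LB,UB)=(LB+\mathbb R^m_+)\cap(UB-\mathbb R^m_+)$$
is called an enclosure if it contains $Y_N$.

We fix a box $Z=[\underline z,\overline z]$ with $Y\subseteq\operatorname{int}Z$, and a rational $\gamma>0$ with $y\pm\gamma e\in\operatorname{int}Z$ for all $y\in Y$. Let $\mathcal F\subseteq Y$ be finite and stable, which means that its points are mutually incomparable. Its local upper bounds [19] form a finite set $\operatorname{lub}(\mathcal F)\subseteq Z$ such that, for all $u\in\operatorname{int}Z$,

$$u\notin\mathcal F+\mathbb R^m_+\iff u<p\ \text{ for some }p\in\operatorname{lub}(\mathcal F).\tag{1}$$

**Definition 2.1** A *bounding pair* $(LB,\mathcal F)$ consists of a compact set $LB$ with $Y_N\subseteq LB+\mathbb R^m_+$ and a finite stable set $\mathcal F\subseteq Y$. Its enclosure is $E=E(LB,\operatorname{lub}(\mathcal F))$. The pair is *$\varepsilon$-accurate* if the width of $E$ is less than $\varepsilon$, that is, if no $a\in LB$ and $p\in\operatorname{lub}(\mathcal F)$ satisfy $p\ge a+\varepsilon e$.

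We have $Y_N\subseteq E$ by [10, Sect. 4.2]. The method from [10] holds a bounding pair in each iteration and an $\varepsilon$-accurate one upon termination. We use no other property of that method. For results related to part (b) of the next lemma see [24].

**Lemma 2.2** *Let $(LB,\mathcal F)$ be a bounding pair.*

*(a) If $u<\overline z$ and $u\notin\mathcal F+\mathbb R^m_+$, then $u<p$ for some $p\in\operatorname{lub}(\mathcal F)$.*

*(b) If the pair is $\varepsilon$-accurate with $\varepsilon\le\gamma$, then for each $y\in Y$ there is some $q\in\mathcal F$ with $q\le y+\varepsilon e$.*

*Proof* The componentwise maximum $u'$ of $u$ and $\underline z+\gamma e$ lies in $\operatorname{int}Z$. Every $q\in\mathcal F$ satisfies $q>\underline z+\gamma e$, so $q\le u'$ would imply $q\le u$. Thus (1) applies to $u'$ and yields (a).

If (b) failed for $y$, then (a) would give a local upper bound $p>y+\varepsilon e$. Since $y\ge a$ for some $a\in LB$, this contradicts $\varepsilon$-accuracy. □

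### 2.2 Subanalytic and definable sets

We call a set or function *subanalytic* if it is definable in the real field with restricted analytic functions. For bounded sets this is the usual notion. We call it *definable* if the unrestricted exponential function may be used as well. Both classes are closed under first order definitions. We need the following facts from [6,7] and [8, Sects. 4 and 5].

- **(T1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A bounded definable set is homeomorphic to a union of open simplices of a finite simplicial complex. For a subanalytic set the homeomorphism can be chosen subanalytic. In particular, a compact definable set is a retract of a neighborhood [17, Appendix].
- **(T3)** Let $(A_t)$ be a definable family with a real parameter. After removal of finitely many parameters, on each remaining open interval there are homeomorphisms $\Phi_t:A\to A_t$ from a fixed set $A$ such that $\Phi_t(a)$ is continuous in $(t,a)$.
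- **(T4)** A positive subanalytic function of $t>0$ is asymptotic to $ct^\alpha$ as $t\to0$, for some $c>0$ and $\alpha\in\mathbb Q$. A definable function is bounded for $t\to\infty$ by some $k$-fold iterate $\exp_k(t)$ of the exponential function.
- **(T5)** Let $a,b\ge0$ be continuous subanalytic functions on a compact set, and let $b$ vanish wherever $a$ does. Then $b^k\le ca$ for some $k\in\mathbb N$ and $c>0$ (Łojasiewicz inequality).

**Assumption 2.3** The image set $Y$ is subanalytic.

This holds whenever $f$ and $g$ are analytic on a neighborhood of $X$, as in all five test problems of [10]. Maxima, minima, absolute values and integrality constraints are also allowed.

We shall use two standard observations repeatedly.

**Lemma 2.4** *Let $A\xrightarrow{\alpha}B\xrightarrow{\beta}C\xrightarrow{\delta}D$ be continuous maps such that $\beta\alpha$ and $\delta\beta$ are homotopy equivalences. Then $\alpha$, $\beta$ and $\delta$ are homotopy equivalences.*

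*Proof* The map $\beta$ has a right and a left homotopy inverse, so it is a homotopy equivalence. The claims for $\alpha$ and $\delta$ follow. □

**Lemma 2.5** *Let $(A_t)$ be a definable family that is monotone with respect to inclusion. Then, within each of the intervals from (T3), all inclusions between its members are homotopy equivalences.*

*Proof* We may assume that the family increases. For $s<t$ in one interval, the maps $\Phi_u:A\to A_u\subseteq A_t$, $u\in[s,t]$, form a homotopy. Hence the inclusion $A_s\subseteq A_t$ is homotopic to the homeomorphism $\Phi_t\Phi_s^{-1}$. □

## 3 The topology of enclosures

In the single objective case the enclosure is an interval and the nondominated set is a point, so both are contractible. The enclosure keeps this property for any number of objectives, whatever the shape of $Y_N$.

**Theorem 3.1** *The enclosure $E$ of every bounding pair is contractible.*

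*Proof* The set $A=(LB+\mathbb R^m_+)\cap(\overline z-\mathbb R^m_+)$ contains $E$ and is star-shaped with respect to $\overline z$. For $y\in A$ put
$$t(y)=\Big(\min_{p\in\operatorname{lub}(\mathcal F)}\rho(y-p)\Big)_+,\qquad R(y)=y-t(y)e.$$
The map $R$ is continuous, fixes $E$, and takes values in $\operatorname{lub}(\mathcal F)-\mathbb R^m_+$.

If $t(y)=0$, then $y\in E$. If $t(y)>0$, then $R(y)<\overline z$, and no local upper bound satisfies $R(y)<p$. Lemma 2.2(a) then gives $R(y)\in\mathcal F+\mathbb R^m_+\subseteq LB+\mathbb R^m_+$. Thus $E$ is a retract of the contractible set $A$. □

Other upper bounding sets are of limited help.

**Proposition 3.2** *Let $m=2$, and let $Y_N$ have finitely many components. An enclosure that places them in different components exists if and only if $Y_N$ is closed.*

*Proof* If $Y_N$ is closed, then $E(Y_N,Y_N)=Y_N$ is such an enclosure.

Otherwise the closure of some component $C$ contains a point $y\notin Y_N$. This point is weakly nondominated and is dominated by some $y'\in Y_N$. We may therefore assume $y'_1<y_1$ and $y'_2=y_2$. A point $z\in Y_N$ with $y'_1<z_1<y_1$ would be dominated by $y'$ or would satisfy $z<y$. Hence there is no such point, and $y'\notin C$. Every enclosure contains the closure of $C$ and the segment from $y'$ to $y$, so it joins $y'$ to $C$. □

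For example, $f(x)=(x,3x-x^3)$ on $[-2,3]$ has $Y_N=f([-2,-1]\cup(2,3])$, and no enclosure shows this gap. With three objectives the obstruction can extend to all closed supersets.

**Example 3.3** On $M=X=[-1,1]\times[0,1]$ consider the quadratic objectives
$$f(x)=x_2\,(x_1,-x_1,1)+2x_2(1-x_2)\,e .$$
For $x_2\le1/2$ we have $f(x)\ge0=f(x_1,0)$. For $x_2\ge1/2$ we have $f(x)\ge(t,-t,1)=f(t,1)$ with $t=x_1x_2$. Hence
$$Y_N=\{0\}\cup\{(t,-t,1)\mid 0<|t|\le1\}$$
has three components, and every closed superset joins two of them. This applies in particular to the intersection with interval enclosures mentioned in [10, Sect. 10], however small the boxes are.

The obstruction in Example 3.3 disappears under almost every perturbation of the following kind.

**Proposition 3.4** *Let Assumption 2.3 hold. For all but finitely many $\delta\ge0$, the inclusion of the nondominated set into the weakly nondominated set of the problem with objective $f+\delta(e^\top f)e$ is a homotopy equivalence.*

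*Proof* Let $L_\delta=I+\delta ee^\top$, and let $N_\delta\subseteq W_\delta\subseteq Y$ be the preimages of these two sets under $L_\delta$. If $v\ne0$ and $L_\delta v\le0$, then $e^\top v<0$, so $L_{\delta'}v<0$ for all $\delta'>\delta$. This shows
$$N_{\delta'}\subseteq W_{\delta'}\subseteq N_\delta\subseteq W_\delta .$$
By Lemma 2.5, for $\delta$ outside a finite set and $\delta'$ close to $\delta$, the inclusions $N_{\delta'}\subseteq N_\delta$ and $W_{\delta'}\subseteq W_\delta$ are homotopy equivalences. Now apply Lemma 2.4. □

Such a perturbation may, however, change the topology that we wish to determine. To treat the given problem, we pass from supersets of $Y_N$ to subsets.

## 4 Bounding trade-offs by powers

In a move from $y$ to $z$, the largest gain in any objective is $\rho(y-z)$ and the largest loss is $\rho(z-y)$. Proper nondominance in the sense of Geoffrion [13] bounds the loss from below by a multiple of the gain. We use a power of the gain instead.

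Let $\Delta$ be twice the length of a longest edge of $Z$. For real $\nu\ge2$ put
$$\omega_\nu(t)=\Delta\,(t_+/\Delta)^\nu,\qquad \tau_\nu(y,z)=\omega_\nu(\rho(y-z))-\rho(z-y).$$
The function $\omega_\nu$ is nondecreasing. On $(-\infty,\Delta/2]$ it is 1-Lipschitz, because $\nu2^{1-\nu}\le1$. Thus, for $y,z,y',z'\in Z$ and $\varepsilon\ge0$,

$$y'-z'\le y-z+\varepsilon e\quad\Longrightarrow\quad\tau_\nu(y',z')\le\tau_\nu(y,z)+2\varepsilon.\tag{2}$$

**Definition 4.1** The *core of order $\nu$* is
$$C_\nu=\{y\in Y\mid \tau_\nu(y,z)\le0\ \text{ for all }z\in Y\}.$$

This is a uniform version, in the image space, of strict minimality [2] and of strict efficiency of higher order [18].

The cores are compact, increase with $\nu$, and lie in $Y_N$. Indeed, if $z$ dominates $y$, then $\rho(z-y)\le0<\omega_\nu(\rho(y-z))$. Under Assumption 2.3 the cores form a definable family, and $C_\nu$ is subanalytic for each integer $\nu$.

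**Lemma 4.2** *Under Assumption 2.3, every compact subanalytic set $B\subseteq Y_N$ lies in $C_\nu$ for all large $\nu$. In particular, $Y_N=\bigcup_\nu C_\nu$.*

*Proof* On $B\times Y$ consider $a(y,z)=\rho(z-y)$ and $b(y,z)=\rho(y-z)_+/\Delta$. Since $y$ is nondominated, $a(y,z)\le0$ implies $z=y$. Hence $a\ge0$, and $b$ vanishes wherever $a$ does. By (T5) we have $b^k\le ca$. As $b\le1/2$, it follows that
$$\Delta b^\nu\le\Delta 2^{k-\nu}ca\le a$$
for all large $\nu$. □

The next lemma is a standard consequence of triangulation, see [6, Chapter 8].

**Lemma 4.3** *Under Assumption 2.3 there is a subanalytic deformation retraction $\Psi:Y_N\times[0,1]\to Y_N$ onto a compact subanalytic set $A\subseteq Y_N$.*

*Proof* By (T2) we may replace $Y_N$ by a union $S$ of open simplices of a finite complex. In the barycentric subdivision, write $y\in S$ as a convex combination $\sum_\sigma\lambda_\sigma b_\sigma$ of barycenters. The simplices with $\lambda_\sigma>0$ form a chain whose largest member is the open simplex containing $y$.

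Delete the terms with $\sigma\not\subseteq S$ and renormalize. This defines a continuous semialgebraic retraction onto the compact polyhedron $A\subseteq S$ spanned by the chains of simplices contained in $S$. The largest member of the chain is never deleted. Hence the segment from $y$ to its image stays in $S$, and the linear homotopy is the required map. □

**Theorem 4.4** *Under Assumption 2.3 there is some $\nu_0\ge2$ such that the inclusion $C_\nu\subseteq Y_N$ is a homotopy equivalence for every $\nu\ge\nu_0$.*

*Proof* By Lemma 2.5 there is some $\nu_0$ such that all inclusions between cores of order at least $\nu_0$ are homotopy equivalences. It therefore suffices to treat one $\nu\ge\nu_0$.

Take $A$ and $\Psi$ from Lemma 4.3. By Lemma 4.2 there is an integer $\nu\ge\nu_0$ with $A\subseteq C_\nu$. The set $\Psi(C_\nu\times[0,1])$ is a compact subanalytic subset of $Y_N$, so by the same lemma it lies in some $C_{\nu'}$ with $\nu'\ge\nu$. Consider
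$$A\hookrightarrow C_\nu\xrightarrow{\ \Psi(\cdot,1)\ }A\hookrightarrow C_{\nu'} .$$
The first two maps compose to the identity. The last two compose to a map which is homotopic, by $\Psi$, to the homotopy equivalence $C_\nu\subseteq C_{\nu'}$. By Lemma 2.4 the inclusion $A\subseteq C_\nu$ is a homotopy equivalence. Since $A\subseteq Y_N$ is one as well, so is $C_\nu\subseteq Y_N$. □

No fixed order serves all problems, and the properly nondominated set cannot replace the cores.

**Example 4.5** Let $f(x)=(x,-x^k)$ on $[-1,1]$ with odd $k\ge3$, and let $Z=[-k,k]^2$. Then $Y_N=Y$ is an arc. Moving from the origin to $f(-t)$ gains $t$ and loses $t^k$, so $0\notin C_\nu$ for $\nu<k$.

At both endpoints of the arc the gain is at most $k$ times the loss. Since $\omega_\nu(t)\le t/k$ for $0\le t\le2$, the endpoints lie in $C_\nu$. Thus $C_\nu$ is disconnected for $2\le\nu<k$. For the same reasons, the properly nondominated set is disconnected.

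## 5 Trimming the enclosure

Let $\pi$ be the orthogonal projection onto the hyperplane $H=e^\perp$. For a nonempty compact set $K\subseteq H$ we write $d_K$ for its distance function on $H$, and we put $K^r=\{x\in H\mid d_K(x)\le r\}$.

Algorithm 1 selects the points of $\mathcal F$ that pass an approximate test for membership in the core. It then keeps the part of the enclosure around them.

---

**Algorithm 1** Trimming an enclosure

**Input:** $\varepsilon$-accurate bounding pair $(LB,\mathcal F)$ with enclosure $E$, box $Z$, order $\nu\ge2$, radius $r>0$.

1. $\mathcal G\leftarrow\{q\in\mathcal F\mid\tau_\nu(q,q')\le2\varepsilon\text{ for all }q'\in\mathcal F\}$.
2. $V\leftarrow\bigcup_{q\in\mathcal G}\{x\in H\mid\|x-\pi(q)\|\le r\}$.

**Output:** Trimmed enclosure $E^{\rm tr}=E\cap\pi^{-1}(V)$.

---

Line 1 needs $|\mathcal F|^2$ evaluations of $\tau_\nu$ and no access to $f$ or $g$. To measure its accuracy we define, for $C_\nu\neq\emptyset$,
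$$C_{\nu,\varepsilon}=\{y\in Y\mid\tau_\nu(y,z)\le4\varepsilon\text{ for all }z\in Y\},$$
$$\eta(\nu,\varepsilon)=\max\Big\{\sqrt m\,\Delta(\varepsilon/\Delta)^{1/\nu},\ \max_{y\in C_{\nu,\varepsilon}}\operatorname{dist}(y,C_\nu)\Big\}.$$
The compact sets $C_{\nu,\varepsilon}$ decrease to $C_\nu$ as $\varepsilon\to0$. Hence $\eta(\nu,\varepsilon)\to0$ for fixed $\nu$.

**Lemma 5.1** *If $C_\nu\ne\emptyset$ and $\varepsilon\le\gamma$, then $\mathcal G$ is nonempty, and its Hausdorff distance from $C_\nu$ is at most $\eta(\nu,\varepsilon)$.*

*Proof* Let $q\in\mathcal G$ and $z\in Y$. Lemma 2.2(b) gives some $q'\in\mathcal F$ with $q'\le z+\varepsilon e$. By (2),
$$\tau_\nu(q,z)\le\tau_\nu(q,q')+2\varepsilon\le4\varepsilon.$$
Thus $\mathcal G\subseteq C_{\nu,\varepsilon}$.

Conversely, let $y\in C_\nu$, and choose $q\in\mathcal F$ with $q\le y+\varepsilon e$. For every $q'\in\mathcal F$, (2) yields $\tau_\nu(q,q')\le\tau_\nu(y,q')+2\varepsilon\le2\varepsilon$, so $q\in\mathcal G$. Moreover,
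$$\omega_\nu(\rho(y-q))\le\rho(q-y)\le\varepsilon .$$
Since $\varepsilon\le\Delta$, all entries of $y-q$ have absolute value at most $\Delta(\varepsilon/\Delta)^{1/\nu}$. □

**Lemma 5.2** *If $2r\le\gamma$, then $\pi:E^{\rm tr}\to V$ is a homotopy equivalence.*

*Proof* For $x\in V$ let
$$\sigma(x)=x+\Big(\min_{z\in Y}\rho(z-x)\Big)e$$
be the lowest point of $Y+\mathbb R^m_+$ on the line $x+\mathbb Re$. The map $\sigma$ is continuous, and $\sigma(x)\in LB+\mathbb R^m_+$.

Write $x=\pi(q)+w$ with $q\in\mathcal G$, $w\in H$ and $\|w\|\le r$. The point $q+w+re\ge q$ lies on the same line, so $\sigma(x)\le q+2re<\overline z$. For each $t>0$, Lemma 2.2(a) therefore places $\sigma(x)-te$ in the closed set $\operatorname{lub}(\mathcal F)-\mathbb R^m_+$. Hence $\sigma(x)\in E^{\rm tr}$.

The map $\pi\sigma$ is the identity of $V$. Since $E$ meets each line with direction $e$ in a convex set, $\sigma\pi$ is linearly homotopic to the identity of $E^{\rm tr}$. □

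In this case the components of $E^{\rm tr}$ correspond to those of the graph on $\mathcal G$ that joins $q$ and $q'$ when $\|\pi(q-q')\|\le2r$. More generally, $E^{\rm tr}$ is homotopy equivalent to the nerve of the balls in line 2, which is a finite simplicial complex.

## 6 Convergence

It remains to compare $V$ with the projected core. For a nonempty compact set $K\subseteq H$ and $\eta\ge0$, call $x\in H\setminus K$ *$\eta$-critical* if its distance from
$$\operatorname{conv}\{y\in K\mid\|x-y\|\le d_K(x)+2\eta\}$$
is at most $\eta$. The $0$-critical points are the usual critical points of $d_K$. We use two known results.

- **(D1)** If $0<s<t$ and no critical point satisfies $s\le d_K(x)\le t$, then $K^s$ is a deformation retract of $K^t$ (isotopy lemma, [14]; see also [4]).
- **(D2)** If $K$ is subanalytic, then $d_K$ takes finitely many values at its critical points (Sard theorem for Clarke critical values, [3]; see also [5]).

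We call $(K,\eta,r)$ *regular* if $r>0$, $0\le\eta\le r/8$, no critical point satisfies $d_K(x)\le2r$, and no $\eta$-critical point satisfies $r/8\le d_K(x)\le2r$. The next lemma adapts the reconstruction argument of [4].

**Lemma 6.1** *Let $K$ be definable and $(K,\eta,r)$ regular. Let $G\subseteq H$ be finite with Hausdorff distance at most $\eta$ from $K$. Then $K\subseteq G^r$, and this inclusion is a homotopy equivalence.*

*Proof* By (T2) there is a retraction $R:K^{t}\to K$ for some $t\in(0,r/2)$. For small $s\in(0,t)$, the segment from any $x\in K^s$ to $R(x)$ lies in $K^t$. Consider
$$K\hookrightarrow K^s\xrightarrow{R}K\hookrightarrow K^t.$$
The first two maps compose to the identity. The last two compose to a map homotopic to the inclusion $K^s\subseteq K^t$. By (D1) and Lemma 2.4, the inclusion $K\subseteq K^t$ is a homotopy equivalence. By (D1) again, so is $K\subseteq K^{r/2}$.

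Suppose that $x$ is a critical point of $d_G$ with $r/4\le d_G(x)\le r$. Then $r/8\le d_K(x)\le2r$, and $x$ is a convex combination of points $g_i\in G$ with $\|x-g_i\|\le d_K(x)+\eta$. Replacing each $g_i$ by a point of $K$ at distance at most $\eta$ shows that $x$ is $\eta$-critical for $K$, a contradiction. Hence $G^{r/4}\subseteq G^r$ is a homotopy equivalence by (D1).

Now apply Lemma 2.4 to $K\subseteq G^{r/4}\subseteq K^{r/2}\subseteq G^r$. □

For the rest of this section let Assumption 2.3 hold, and take $\nu_0$ from Theorem 4.4. We call $(\nu,\varepsilon,r)$ *admissible* if $\nu\ge\nu_0$, $0<\varepsilon\le\gamma$, $2r\le\gamma$, and $(\pi(C_\nu),\eta(\nu,\varepsilon),r)$ is regular. This condition does not involve the bounding pair. By Carathéodory's theorem it is a first order condition, so the admissible triples form a definable set.

**Proposition 6.2** *If $(\nu,\varepsilon,r)$ is admissible, then for every $\varepsilon$-accurate bounding pair we have $C_\nu\subseteq E^{\rm tr}$, and this inclusion is a homotopy equivalence.*

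*Proof* By Lemmas 5.1 and 6.1, the set $\pi(C_\nu)$ lies in $V$, and this inclusion is a homotopy equivalence. Together with $C_\nu\subseteq Y_N\subseteq E$ this gives $C_\nu\subseteq E^{\rm tr}$.

Distinct nondominated points cannot differ by a multiple of $e$. Hence $\pi$ maps the compact set $C_\nu$ homeomorphically onto $\pi(C_\nu)$. The composition $C_\nu\hookrightarrow E^{\rm tr}\xrightarrow{\pi}V$ is therefore a homotopy equivalence, and Lemma 5.2 completes the proof. □

We say that MOP has *rational polynomial data* if $f$ and $g$ are polynomials with rational coefficients and the boxes $X$ and $Z$ have rational vertices.

**Lemma 6.3** *For each integer $\nu\ge\nu_0$ there are $\theta,r_0\in(0,1)$ such that $(\nu,\varepsilon,r)$ is admissible whenever*
$$0<\varepsilon^\theta\le r\le r_0.\tag{3}$$
*For rational polynomial data one can take $\theta=\nu^{-c}$ and $r_0=2^{-\nu^c}$, with $c$ independent of $\nu$.*

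*Proof* The set $K=\pi(C_\nu)$ is subanalytic. By (D2), for small $r$ no critical point satisfies $d_K(x)\le2r$. For such $r$ let $\bar\eta(r)$ be the supremum of all $\eta$ for which $(K,\eta,r)$ is regular. Every nonnegative $\eta<\bar\eta(r)$ gives a regular triple.

We have $\bar\eta(r)>0$. Otherwise there would be $\eta_i$-critical points $x_i$ with $\eta_i\to0$ and $r/8\le d_K(x_i)\le2r$. By compactness and Carathéodory's theorem, a subsequence would converge to a critical point in the same range.

The functions $\bar\eta$ and $\eta(\nu,\cdot)$ are positive and subanalytic, and the latter tends to zero. By (T4) there are $0<\alpha<1<\beta$ with
$$\eta(\nu,\varepsilon)\le\varepsilon^\alpha,\qquad r^\beta<\bar\eta(r)$$
for small $\varepsilon$ and $r$. The first claim follows with $\theta=\alpha/\beta$ and sufficiently small $r_0$.

For rational polynomial data, admissibility of $(\varepsilon,r)$ is a first order formula over the real field. Its numbers of variables and polynomials do not depend on $\nu$, and its degrees and bit sizes are $O(\nu)$. For a formula of fixed format, quantifier elimination increases degrees and bit sizes at most polynomially [1, Chapter 14]. Hence admissibility is decided by the signs of nonzero integer polynomials in $(\varepsilon,r)$ of degree at most $D$ with coefficients of absolute value at most $2^D$, where $D=\nu^{O(1)}$.

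Consider the region $0<r\le2^{-3D}$, $0<\varepsilon\le r^{D+1}$. In one of these polynomials, take the monomial $\varepsilon^ir^j$ with lexicographically smallest $(i,j)$. Each of the fewer than $4^D$ other terms has absolute value at most $2^Dr\cdot\varepsilon^ir^j$. So the polynomial has constant sign on the region. By the first claim the region contains an admissible pair, and thus all its pairs are admissible. Choosing $c$ with $\nu^c\ge3D$ gives the second claim. □

To eliminate the unknown constants, put
$$r(\varepsilon)=\exp\big(-\sqrt{\ln(1/\varepsilon)}\big),$$
and let $\log^*t$ be the largest integer $j$ with $\exp_j(1)\le t$. We arrive at the main theorem.

**Theorem 6.4** *Let Assumption 2.3 hold. In each of the following cases, Algorithm 1 turns every $\varepsilon$-accurate bounding pair into a compact set $E^{\rm tr}\subseteq E$ that is homotopy equivalent to $Y_N$. More precisely, both inclusions $C_\nu\subseteq Y_N$ and $C_\nu\subseteq E^{\rm tr}$ are homotopy equivalences.*

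*(a) The order $\nu\ge\nu_0$ is an integer, and (3) holds.*

*(b) We have $\nu=\log^*(1/\varepsilon)$ and $r=r(\varepsilon)$, and $\varepsilon$ is sufficiently small.*

*(c) The data are rational polynomial, $\nu=\lceil\ln\ln(1/\varepsilon)\rceil$, $r=r(\varepsilon)$, and $\varepsilon$ is sufficiently small.*

*In (b) and (c) the threshold for $\varepsilon$ depends only on the problem and on $Z$, and the Hausdorff distance between $E^{\rm tr}$ and $Y_N$ tends to zero with $\varepsilon$.*

*Proof* By Theorem 4.4 and Proposition 6.2, the homotopy statements follow from admissibility. In case (a) this is Lemma 6.3. In case (c) we have $\nu^c\le\sqrt{\ln(1/\varepsilon)}$ for small $\varepsilon$, which implies (3) with the constants from the second part of that lemma.

For (b) and real $\nu\ge\nu_0$ define
$$\bar\varepsilon(\nu)=\sup\{\varepsilon_1\in[0,1]\mid(\nu,\varepsilon,r(\varepsilon))\text{ is admissible for all }0<\varepsilon<\varepsilon_1\}.$$
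This function is definable. It is positive at each integer $\nu\ge\nu_0$, because $r(\varepsilon)$ eventually satisfies (3). By (T1) it is positive for all large real $\nu$. By (T4) there is some $k$ with $1/\bar\varepsilon(\nu)\le\exp_k(\nu)$ for large $\nu$. Large integers satisfy $\nu<\exp_{\nu-k}(1)$. For $\nu=\log^*(1/\varepsilon)$ and small $\varepsilon$ we obtain
$$1/\bar\varepsilon(\nu)\le\exp_k(\nu)<\exp_\nu(1)\le1/\varepsilon ,$$
so the triple is admissible.

It remains to bound the Hausdorff distance. In (b) and (c) we have $\nu\to\infty$. The cores increase to the bounded set $Y_N$, so $\sup_{y\in Y_N}\operatorname{dist}(y,E^{\rm tr})\to0$.

Conversely, by Lemma 5.1 each $u\in E^{\rm tr}$ has the form $u=y+w+te$ with $y\in C_\nu$, $w\in H$ and $\|w\|\le2r$. Both $u$ and $y$ lie in $E$, so $\varepsilon$-accuracy excludes $u\ge y+\varepsilon e$ and $y\ge u+\varepsilon e$. Hence $|t|<2r+\varepsilon$, and $\|u-y\|\le2r+\sqrt m(2r+\varepsilon)\to0$. □

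## 7 Smooth problems

Neither another trimming rule nor further point evaluations can extend Theorem 6.4(b) to all $C^\infty$ problems.

A *sampling method* is a deterministic procedure which, given $\varepsilon>0$, inspects $f$ at finitely many adaptively chosen points and then declares $Y_N$ connected or disconnected. An inspection may return anything that depends only on the germ of $f$ at the point, such as its value and all derivatives.

Let $\mathcal S$ be the class of problems
$$\min\ (x_1,h(x))\quad\text{s.t.}\quad x\in X=[-1,1]^2$$
with $h\in C^\infty(X)$, $|h|\le1$ and $\|\nabla h\|\le1$, whose nondominated set has at most two components. One sampling method for $\mathcal S$ is the method from [10] with midpoint evaluations and Lipschitz lower bounds, followed by Algorithm 1 with the parameters of Theorem 6.4(b). It is correct for all small $\varepsilon$ on each problem in $\mathcal S$ that satisfies Assumption 2.3.

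**Theorem 7.1** *For every sampling method there is a problem in $\mathcal S$ on which it gives the wrong answer for arbitrarily small $\varepsilon$.*

*Proof* Assume that a method is correct for all small $\varepsilon$ on each problem in $\mathcal S$. We construct problems whose nondominated sets are alternately connected and disconnected.

*The fronts.* Let $\psi(t)=\exp(-1/t^2)$ with $\psi(0)=0$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, zero exactly on $[-1,1]$, and one outside $[-2,2]$. With numbers $0<s_k<2^{-k}$ to be chosen below, put $c_0=1/4$ and
$$c_k(t)=\begin{cases}c_{k-1}(t)\,\zeta(t/s_k),&k\text{ odd},\\ c_{k-1}(t)+s_k,&k\text{ even}.\end{cases}$$
Define $\phi_k$ on $[-1,1]$ by $\phi_k'=-c_k\psi$. We fix the constants of integration by $\phi_0(0)=0$ and by requiring that $u_k=\phi_k-\phi_{k-1}$ has maximum zero.

For fixed $s_1,\dots,s_{k-1}$, the function $u_k$ tends to zero in every $C^j$ norm as $s_k\to0$. For odd $k$ this holds because all derivatives of $\psi$ vanish at $0$ faster than any power.

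For even $k$ the function $\phi_k$ is strictly decreasing, so its graph is a connected nondominated set. For odd $k$ exactly the part of the graph over $(-s_k,s_k]$ is dominated, and two components remain.

*The problems.* Start with $h_0(x)=\phi_0(x_1)$ and $J_0=[-1,1]$. Given $h_{k-1}$, choose $\varepsilon_k<1/k$ at which the method is correct for $h_{k-1}$. Choose an open interval in $J_{k-1}$ that contains the second coordinate of no point inspected in this run. Let $\chi_k:\mathbb R\to[0,1]$ be smooth, with compact support in that interval, and equal to one on a nondegenerate closed interval $J_k$. Put
$$h_k(x)=h_{k-1}(x)+\chi_k(x_2)\,u_k(x_1).$$
We take $s_k$ so small that the added term and its partial derivatives up to order $k$ are bounded by $2^{-k-2}$.

For $i\le k$ we have $u_i\le0$, and $\chi_i=1$ on $J_k$. Therefore $\min_{x_2}h_k(x)=\phi_k(x_1)$. So $h_k$ defines a problem in $\mathcal S$ whose nondominated set is connected exactly for even $k$.

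*The limit.* The functions $h_k$ converge to some $h\in C^\infty(X)$ with $|h|\le1$ and $\|\nabla h\|\le1$. Since $\bigcap_kJ_k\ne\emptyset$, the function $\phi(x_1)=\min_{x_2}h(x)$ is the $C^1$ limit of the $\phi_k$. For fixed $t\ne0$ the sequence $c_k(t)$ is eventually nondecreasing, and it is positive for even $k$. Hence $\phi'(t)<0$ for $t\neq0$. Thus $h$ defines a problem in $\mathcal S$ with a connected nondominated set.

However, $h$ agrees with $h_{k-1}$ outside $[-1,1]\times\operatorname{supp}\chi_k$, and hence near all points inspected in the $k$-th run. At the tolerance $\varepsilon_k$ the method therefore gives the same answer for $h$ as for $h_{k-1}$. For every even $k$ this answer is "disconnected", a contradiction. □

## 8 Final remarks

For subanalytic problems, Theorem 6.4 provides a subset of the enclosure of the kind sought in [10, Sect. 10]. It has the full homotopy type of $Y_N$ and requires no further subdivision in the decision space. In general it does not contain all of $Y_N$, and Example 3.3 shows that no closed set could do both.

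The guarantee is asymptotic, and a sampling method cannot in general recognize that its answer is final. To see this, take $h(x)=\phi(x_1)$, where $\phi$ is piecewise linear, constant on $[-1/2,1/2]$ and strictly decreasing elsewhere. The nondominated set is disconnected. After finitely many inspections, subtract a small multiple of $\chi(x_2)(1+x_1)$, where $\chi$ is a hat function supported in an unvisited interval. The new problem is semialgebraic and returns the same information, but its nondominated set is connected.

The slowly growing orders in Theorem 6.4(b) and (c) serve to make one rule work for a whole class of problems. In computations one would rather fix $\nu$ and use the range (3) of radii. We have not tested this numerically.

Finally, terms such as $x\ln x$ on $[0,1]$ are definable but not subanalytic, and the proof of Lemma 4.2 does not apply to them. Whether one trimming rule recovers the homotopy type for all definable problems remains open.
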